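\documentclass[letterpaper,11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\x}{\mathbf{x}}
\newcommand{\prop}{\mathsf{Prop}}
\newcommand{\efxz}{EFX$_0$}
\newcommand{\pmxz}{PropMX$_0$}

\title{Short Proofs for an Additive Mixed Manna: EFX+PO for Restricted Goods and Identical Bads, and \pmxz{} in General}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give short, self-contained proofs of the principal results of Livanos, Mehta and Murhekar on dividing indivisible goods and bads among agents with additive valuations. The following can be computed in polynomial time.
\begin{itemize}
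\item For restricted mixed goods and identical bads: an allocation that is envy-free up to any item (EFX), proportional up to the maximin good or any bad (PropMX), and of maximum social welfare, hence Pareto-optimal (PO). We analyze a greedy rule of Aleksandrov and Walsh by splitting one sum at one item, with no envy graph and no induction. For binary mixed goods and identical bads, a variant gives \efxz{} and \pmxz{}.
\item For every additive mixed manna: a \pmxz{} allocation, which need not be PO. The earlier theorem for separable instances relied on the PropM theorem for goods. Our direct argument proves both, and does not need separability.
\end{itemize}
\end{abstract}

\section{Introduction}\label{sec:intro}

A \emph{mixed manna} is a set of items each of which may benefit some agents and burden others. If the items cannot be split, the two classical standards of fairness, envy-freeness and proportionality, may be out of reach, so one tolerates an error of one item. \emph{Envy-freeness up to any item} (EFX)~\cite{CKMPSW,ACIW} relaxes the first standard in this way, and \emph{proportionality up to the maximin good or any bad} (PropMX)~\cite{LMM} relaxes the second. Their variants \efxz{} and \pmxz{} also take items of value zero into account. The usual efficiency requirement is \emph{Pareto-optimality} (PO).

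Livanos, Mehta and Murhekar~\cite{LMM} asked when these guarantees can be met. Their central theorem obtains EFX, PropMX and PO together when the agents who like an item agree on its value (\emph{restricted mixed goods}) and all agents agree on the value of each item that everyone dislikes (\emph{identical bads}). Their other principal theorem obtains \pmxz{} for \emph{separable} instances, where the agents agree only on which items are bads. The proofs use envy graphs, cycle elimination, and the theorem of Baklanov et al.~\cite{BGGS} that goods can be allocated proportionally up to the maximin good (PropM). We show that none of these tools is needed.

\subsection{Our Contributions}

Valuations are additive throughout, and all algorithms run in polynomial time. No proof below relies on an outside result.

\begin{itemize}
\item For \textbf{restricted mixed goods and identical bads}, we reprove the EFX+PropMX+PO theorem \cite[Theorem~2]{LMM}, including welfare maximization (Theorem~\ref{thm:efx}). The simplest earlier proof of EFX+PO that we know is that of Aleksandrov and Walsh~\cite[Theorem~3 and Corollary~2]{AW20}. The algorithm we use and inequality~\eqref{eq:gap} are theirs. They argue by induction on the items, with three cases for the sign of the new item, sub-cases for the observing agent, and separate checks of the two EFX conditions. Our contribution is to replace that induction by one estimate: envy is at most the size of the last item that adds to it. This gives both conditions at once.

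\item For \textbf{binary mixed goods and identical bads}, we reprove the strengthening to \efxz{} and \pmxz{} \cite[Theorem~3]{LMM} (Theorem~\ref{thm:binary}). Transfers of single goods take the place of a subroutine that maximizes Nash welfare.

\item For \textbf{every instance}, we compute a \pmxz{} allocation, without an efficiency guarantee (Theorem~\ref{thm:prop}). This contains the results for separable instances \cite[Theorem~4]{LMM} and for restricted or binary mixed goods with general bads \cite[Theorem~6]{LMM}. It also contains the PropM theorem of~\cite{BGGS}. The main step builds a chain of minimal sets, the $k$-th of which is worth at least $k$ proportional shares to some agent. To our knowledge, this argument and the extension to all instances are new.
\end{itemize}

The one theorem of~\cite{LMM} that we do not reprove is their Theorem~5, on EFX without PO for restricted mixed goods and identically ordered bads.

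\subsection{Other Related Work}

\paragraph{Greedy rules for EFX.}
Handing out items in order of decreasing size was analyzed for identically valued goods by Barman et al.~\cite{BKV}, and for an identically valued mixed manna by Aleksandrov and Walsh~\cite{AW19}. Camacho et al.~\cite{CFPT} treat restricted valuations with only goods or only bads. For binary goods, \efxz{}+PO is known through Nash welfare~\cite{BKV,ABFHV}. The sum of squares that we use instead is the standard potential from load balancing.

\paragraph{Proportionality for goods.}
Baklanov et al.~\cite{BGGS} obtain PropM by recursively decomposing the instance. Kobayashi and Mahara~\cite{KM} obtain the stronger notion PROPavg, which we do not address, by maintaining matchings between agents and bundles. Our chain is a relative of the moving knife~\cite{DS}. Choosing a minimal set that some agent accepts is a familiar device from work on EFX~\cite{CKMS}, and Li, Sun and Wang~\cite{LSW} apply it to pairs of agents to find PropM orientations of multigraphs.

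\paragraph{Proportionality with bads.}
Aziz et al.~\cite{ACIW} use a moving knife to get proportionality up to one item for a mixed manna, and we follow them in separating cases by the signs of the shares. When all shares are negative, we adapt the bid-and-take algorithm of Li, Li and Wu~\cite{LLW} for bads, together with the ordering reduction that they use, which goes back to Bouveret and Lema\^itre~\cite{BL}.

\subsection{Organization}

Section~\ref{sec:prelim} gives the definitions and two elementary lemmas. Section~\ref{sec:rmg} proves Theorems~\ref{thm:efx} and~\ref{thm:binary}. Section~\ref{sec:prop} proves Theorem~\ref{thm:prop} and can be read independently of Section~\ref{sec:rmg}. Section~\ref{sec:discussion} concludes.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Problem instance.}
There are agents $N=[n]$ and items $M=[m]$. Agent $i$ has a real value $v_{ij}$ for item $j$, and $v_i(S)=\sum_{j\in S}v_{ij}$. For statements about running time, the values are rational. Item $j$ is a \emph{bad} for $i$ if $v_{ij}<0$. We write $S-j$ and $S+j$ for deleting and adding an item.

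\paragraph{Partitioning the mixed manna.}
Put $\eta_j=\max_i v_{ij}$ and $N_j=\{i: v_{ij}=\eta_j\}$. The \emph{mixed goods} $M^+$, the \emph{dummy bads} $M^0$ and the \emph{pure bads} $M^-$ are the items with $\eta_j>0$, $\eta_j=0$ and $\eta_j<0$, respectively.

\paragraph{Instance types.}
An instance has \emph{restricted mixed goods} if $v_{ij}>0$ implies $i\in N_j$. It has \emph{binary mixed goods} if, in addition, $\eta_j$ is the same for all $j\in M^+$. It has \emph{identical bads} if $N_j=N$ for all $j\in M^-$. It is \emph{separable} if $v_{ij}\ge0$ for all $i$ and all $j\notin M^-$.

\paragraph{Allocation and efficiency.}
An \emph{allocation} $\x=(\x_1,\dots,\x_n)$ partitions $M$ into possibly empty bundles, and a \emph{partial} allocation partitions a subset of $M$. The \emph{utility} of $i$ and her \emph{envy} towards $h$ are
\[
u_i=v_i(\x_i)\qquad\text{and}\qquad e_{ih}=v_i(\x_h)-v_i(\x_i).
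\]
The \emph{social welfare} is $\sum_i u_i$. An allocation is PO if no allocation raises one utility while lowering none.

\paragraph{Fairness notions.}
Deleting a good of value $v_{ij}$ from $\x_h$, or a bad of value $v_{ij}$ from $\x_i$, lowers $e_{ih}$ by $|v_{ij}|$. We phrase the definitions in these terms.

\begin{definition}\label{def:efx}
For agents $i\ne h$, an item $j$ is \emph{critical} for $(i,h)$ if $j\in\x_h$ and $v_{ij}>0$, or $j\in\x_i$ and $v_{ij}<0$. An allocation is
\begin{enumerate}
\item \emph{EFX} if $e_{ih}\le|v_{ij}|$ for all $i\ne h$ and all $j$ critical for $(i,h)$;
\item \emph{\efxz{}} if, whenever $e_{ih}>0$, at least one of the sets $\{j\in\x_h:v_{ij}\ge0\}$ and $\{j\in\x_i:v_{ij}<0\}$ is nonempty and has $e_{ih}\le |v_{ij}|$ for all its members $j$.
\end{enumerate}
\end{definition}

\begin{definition}\label{def:prop}
Let $\prop_i=v_i(M)/n$ be the \emph{share} of agent $i$, and let
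\[
d_i(\x)=\max_{h\ne i}\ \min\{v_{ij}: j\in\x_h,\ v_{ij}>0\},
\]
where an empty minimum or maximum is $0$. An allocation is \emph{PropMX} if each agent $i$ satisfies at least one of the following:
\begin{enumerate}
\item[(i)] $v_i(\x_i)+d_i(\x)\ge\prop_i$;
\item[(ii)] $\x_i$ contains a bad for $i$, and $v_i(\x_i-c)\ge\prop_i$ for every such bad $c$.
\end{enumerate}
It is \emph{\pmxz{}} if this holds with $v_{ij}\ge0$ in place of $v_{ij}>0$ in $d_i(\x)$. The change cannot increase $d_i(\x)$, so \pmxz{} implies PropMX.
\end{definition}

Each of these notions implies its namesake in~\cite{LMM}. We do not let an alternative hold vacuously. Also, as in~\cite{AW20}, our EFX covers both kinds of critical item, whereas~\cite{LMM} requires only one kind for each pair of agents.\footnote{Garg and Sharma~\cite{GS} extend PropM to a mixed manna in a different way. We make no claim about their notion.}

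\paragraph{Relating the properties.}
Versions of the next two facts appear in~\cite{LMM,AW20}.

\begin{lemma}\label{lem:avg}
EFX implies PropMX, and \efxz{} implies \pmxz{}.
\end{lemma}
\begin{proof}
Suppose $\delta=\prop_i-v_i(\x_i)>0$. Some bundle $\x_h$ is worth at least $\prop_i$ to $i$. Then $e_{ih}\ge\delta>0$, so some item is critical for $(i,h)$. By EFX (resp.\ \efxz{}), one of two things happens. Either $\x_h$ has items of positive (resp.\ non-negative) value to $i$, each worth at least $\delta$, which gives~(i). Or $\x_i$ has bads for $i$, each costing at least $\delta$, which gives~(ii).
\end{proof}

\begin{lemma}\label{lem:top}
If a partial allocation gives each of its items $j$ to an agent in $N_j$, then
\begin{equation}\label{eq:gap}
e_{ih}\le u_h-u_i\qquad\text{for all } i,h\in N.
\end{equation}
If it allocates all of $M$, it maximizes the social welfare and is PO.
\end{lemma}
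\begin{proof}
We have $v_i(\x_h)\le\sum_{j\in\x_h}\eta_j=u_h$, which is~\eqref{eq:gap}. If all items are allocated, the welfare is $\sum_j\eta_j$. No allocation exceeds this, and a Pareto improvement would have to.
\end{proof}

\section{The Restricted Mixed Goods Setting}\label{sec:rmg}

\subsection{EFX+PO for Restricted Mixed Goods and Identical Bads}

\begin{theorem}\label{thm:efx}
For restricted mixed goods and identical bads, one can compute in polynomial time an allocation that is EFX, PropMX and PO and has maximum social welfare.
\end{theorem}

Algorithm~\ref{alg:greedy} is the Minimax algorithm of~\cite{AW20}, written as a single rule. Among the agents who value it most, a mixed good goes to the poorest and a pure bad to the richest. Ties are broken arbitrarily in all our algorithms.

\begin{algorithm}[ht]
\caption{EFX+PO for Restricted Mixed Goods and Identical Bads}\label{alg:greedy}
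\begin{algorithmic}[1]
\State Start with empty bundles
\For{each item $j$, in non-increasing order of $|\eta_j|$}
\State Give $j$ to an agent $a\in N_j$ minimizing $\eta_j\cdot u_a$ \Comment{$u_a$ is the current utility}
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:efx}]
The algorithm takes $O(mn+m\log m)$ operations. By Lemmas~\ref{lem:avg} and~\ref{lem:top}, it suffices to show that its output is EFX. Fix $i\ne h$ and write
\begin{equation}\label{eq:sum}
e_{ih}=\sum_{j\in\x_h}v_{ij}+\sum_{j\in\x_i}(-v_{ij}).
\end{equation}
The positive terms are exactly those of the critical items. If there are none, there is nothing to prove.

A critical item $j$ has $i,h\in N_j$. Indeed, it is either a restricted good that $i$ likes and $h$ received, or an item that $i$ received with $\eta_j=v_{ij}<0$, and hence an identical bad. So its term is $|v_{ij}|=|\eta_j|$. Since the rule chose $h$ over $i$ for the good, or $i$ over $h$ for the bad, we had $u_h\le u_i$ just before $j$ was assigned.

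Now split~\eqref{eq:sum} at the \emph{last} critical item $\ell$. The earlier terms add up to the envy just before $\ell$ was assigned, which is at most $0$ by~\eqref{eq:gap}. No later term is positive. Hence $e_{ih}\le|\eta_\ell|$. By the order of the items, $|\eta_\ell|\le|\eta_j|=|v_{ij}|$ for every critical $j$.
\end{proof}

\subsection{\texorpdfstring{\efxz{}}{EFX0}+PO for Binary Mixed Goods and Identical Bads}

\begin{theorem}\label{thm:binary}
For binary mixed goods and identical bads, one can compute in polynomial time an allocation that is \efxz{}, \pmxz{} and PO and has maximum social welfare.
\end{theorem}

\begin{proof}
Scale all values by a common factor so that $\eta_j=1$ on $M^+$, and proceed as follows.
\begin{enumerate}
\item Give each $j\in M^+$ to any agent in $N_j$. While there are $i,h$ and $j\in\x_h$ with $v_{ij}=1$ and $u_h\ge u_i+2$, move $j$ to $i$.
\item Give each $j\in M^0$ to an agent of least utility in $N_j$.
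\item Continue with the loop of Algorithm~\ref{alg:greedy} on $M^-$.
\end{enumerate}
Each move lowers the integer $\sum_i u_i^2\le m^2$, so the running time is polynomial. By Lemmas~\ref{lem:avg} and~\ref{lem:top}, only \efxz{} needs proof. Suppose that $e_{ih}>0$ at the end.

If $i$ holds a bad, then the last critical item $\ell$ is the last pure bad she received, which is her least costly one. Splitting~\eqref{eq:sum} at $\ell$ as above gives $e_{ih}\le|v_{i\ell}|$, as required.

Otherwise Steps 2 and 3 add no critical item, so $e_{ih}$ was at least as large after Step~1. At that time, let $k$ of the $u_h$ goods in $\x_h$ have value $1$ for $i$. Then $k\ge v_i(\x_h)>u_i\ge0$. As no move is possible,
\[
u_h\le u_i+1\le k\le u_h .
\]
Thus $i$ values all these goods at $1$, her envy is $1$, and $u_i<u_h$. Step~2 changes no utility, so it gives $h$ no item that $i$ values at $0$. In the end, the items of $\x_h$ with non-negative value for $i$ are exactly these $k\ge1$ goods, and each is worth $1\ge e_{ih}$.
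\end{proof}

\section{\texorpdfstring{\pmxz{}}{PropMX0} for Separable and General Instances}\label{sec:prop}

\begin{theorem}\label{thm:prop}
For every mixed manna instance with additive valuations, and in particular for every separable one, a \pmxz{} allocation can be computed in polynomial time.
\end{theorem}

In this section $d_i(\x)$ is the version with $v_{ij}\ge0$. We distinguish two cases by the signs of the shares. The first case already covers the standing assumption of~\cite[Section~2]{LMM} that all shares are positive.

\subsection{Instances with a Non-Negative Share}

The idea is easiest to see for goods. We build a chain $P_1\subseteq P_2\subseteq\cdots$, where $P_k$ is a minimal extension of $P_{k-1}$ that some waiting agent values at $k$ shares or more. That agent takes $P_k\setminus P_{k-1}$. She was also waiting when $P_{k-1}$ was formed, so deleting any good of the latest nonempty bundle in $P_{k-1}$ brings its value for her below $k-1$ shares. Each such good therefore covers her shortfall.

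For a mixed manna, we put all pure bads at the bottom of the chain. We give each leftover item to the last agent who does not dislike it, so that it does not affect $d_i(\x)$ for any later agent $i$.

\begin{algorithm}[ht]
\caption{\pmxz{} When Some Share Is Non-Negative}\label{alg:chain}
\begin{algorithmic}[1]
\State $W\gets\{i:\prop_i\ge0\}$, \ $r\gets|W|$, \ $P_0\gets M^-$
\For{$k=1$ to $r$}
\State $P_k\gets M$
\While{$v_i(P_k-j)\ge k\cdot\prop_i$ for some $i\in W$ and $j\in P_k\setminus P_{k-1}$}\label{line:while}
\State $P_k\gets P_k-j$
\EndWhile
\State Remove from $W$ an agent $a_k$ with $v_{a_k}(P_k)\ge k\cdot\prop_{a_k}$\label{line:pick}
\EndFor
\State Give $P_1$ to $a_1$, and give $P_k\setminus P_{k-1}$ to $a_k$ for $2\le k\le r$
\State List the agents with negative shares as $a_{r+1},\dots,a_n$
\State Give each \emph{leftover} $j\notin P_r$ to the last of $a_1,\dots,a_n$ who values it non-negatively\label{line:left}
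\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:chain}
If $\prop_i\ge0$ for some agent $i$, then Algorithm~\ref{alg:chain} returns a \pmxz{} allocation in polynomial time.
\end{lemma}

\begin{proof}
Every $i\in W$ has $v_i(M)=n\cdot\prop_i\ge k\cdot\prop_i$, and each deletion leaves some agent of $W$ at or above her threshold. So Line~\ref{line:pick} finds an agent. Line~\ref{line:left} does too, because no leftover is a pure bad. There are at most $nm$ deletions, so the running time is polynomial.

Relabel the agents so that $a_k=k$. A leftover never lowers its recipient's utility. Hence agent $1$ gets at least her share, and each agent $i>r$ gets $v_i(\x_i)\ge0>\prop_i$. Now let $2\le i\le r$, and suppose $\delta=\prop_i-v_i(\x_i)>0$. Then
\begin{equation}\label{eq:before}
v_i(P_{i-1})\ \ge\ v_i(P_i)-v_i(\x_i)\ \ge\ (i-1)\cdot\prop_i+\delta .
\end{equation}
This is positive while $v_i(P_0)\le0$. So there is a last round $h<i$ in which $T=P_h\setminus P_{h-1}$ is nonempty, and $P_h=P_{i-1}$. Agent $i$ was in $W$ when the loop of Line~\ref{line:while} stopped in round $h$. Thus every $j\in T$ satisfies
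\[
v_i(P_{i-1})-v_{ij}\ <\ h\cdot\prop_i\ \le\ (i-1)\cdot\prop_i ,
\]
and~\eqref{eq:before} gives $v_{ij}>\delta$. Any other item of $\x_h$ is a pure bad, or a leftover that went to $h$ although $i$ comes later. In both cases it is negative for $i$. Therefore $d_i(\x)\ge\min_{j\in T}v_{ij}>\delta$, which gives~(i).
\end{proof}

\subsection{Instances with All Shares Negative}

Here we use bid-and-take~\cite{LLW}, after first assigning the items that are not pure bads. Scaling one agent's values by a positive factor does not affect \pmxz{}, so assume that $\prop_i=-1$ for all $i$. Let $q=|M^-|$, and let $b_{i1}\le\dots\le b_{iq}<0$ be the values of agent $i$ for the pure bads, in sorted order. Algorithm~\ref{alg:tickets} hands out $q$ tickets, where ticket $t$ promises its holder $i$ a pure bad of value at least $b_{it}$.

\begin{algorithm}[ht]
\caption{\pmxz{} When All Shares Equal $-1$}\label{alg:tickets}
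\begin{algorithmic}[1]
\State Give each $j\notin M^-$ to an agent who values it most, and set $s_i\gets v_i(\x_i)$ for all $i$
\For{$t=1$ to $q$}
\State Among the agents with $s_i\ge-1$, choose one with the largest $b_{it}$\label{line:bid}
\State Give her ticket $t$, and set $s_i\gets s_i+b_{it}$
\EndFor
\For{$t=q$ down to $1$}
\State The holder of ticket $t$ takes the remaining pure bad that she values most
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:tickets}
If $\prop_i=-1$ for all agents $i$, then Algorithm~\ref{alg:tickets} returns a \pmxz{} allocation in polynomial time.
\end{lemma}

\begin{proof}
We first check that Line~\ref{line:bid} always has a candidate. At the start all $s_i\ge0$. Suppose ticket $t$ has just gone to agent $z$. Since $s_z$ never increases, $z$ was a candidate for every ticket so far. So each item and ticket assigned so far went to an agent who values it at least as much as $z$ does, and
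\[
\sum_{i\in N}s_i\ \ge\ v_z(M\setminus M^-)+\sum_{\tau\le t}b_{z\tau}\ \ge\ v_z(M)=-n .
\]
Hence some $s_i$ is still at least $-1$. The running time is clearly polynomial.

When agent $i$ uses ticket $t$, only $q-t$ pure bads are gone, and she values at least $q-t+1$ pure bads at $b_{it}$ or more. So the promise of each ticket is kept.

An agent with no ticket has non-negative utility and satisfies~(i). Otherwise, let $t^*$ be the highest ticket of agent $i$, and let $s_i$ have its final value. She was a candidate for $t^*$, so $s_i-b_{it^*}\ge-1$. Every bad $c$ in her bundle came from some ticket $t\le t^*$. The promises of her other tickets give
\[
v_i(\x_i-c)\ \ge\ s_i-b_{it}\ \ge\ s_i-b_{it^*}\ \ge\ -1=\prop_i ,
\]
which is~(ii).
\end{proof}

Theorem~\ref{thm:prop} follows, since every instance falls under Lemma~\ref{lem:chain} or, after scaling, under Lemma~\ref{lem:tickets}.

\section{Discussion}\label{sec:discussion}

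Both main arguments bound an agent's loss by looking at one moment of the algorithm. For restricted mixed goods and identical bads, her envy is controlled by the last critical item. In the chain, her shortfall is controlled by the last nonempty step before her own. Neither argument has to show that intermediate allocations are fair.

One cannot add PO to Theorem~\ref{thm:prop}, since \pmxz{} and PO can conflict even for restricted goods~\cite[Appendix~A.2]{LMM}. It would be interesting to know whether a chain with other thresholds gives an equally short proof of the PROPavg theorem for goods~\cite{KM}.

\end{document}
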